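# Hyperbolic Chaos Evoked by Weakly Tuned Static Inputs in a Near-Critical Neural Field with Short-Term Synaptic Depression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated continuous attractor neural networks (CANNs) with short-term synaptic depression (STD) respond chaotically to a static input, and it has been suggested that such responses encode stimuli. We prove that the standard ring model has a uniformly hyperbolic strange attractor, a Smale–Williams solenoid, and that this attractor encodes the stimulus. The result holds for every interaction range $0.45\le a\le1$ and every ratio of time constants $\tau_d/\tau_s\ge12$. It requires inhibition, depression and mean input to be tuned near a degenerate instability of uniform firing. A Gaussian input of any sufficiently low contrast then evokes small population spikes whose locations approximately follow an expanding circle map. Their mean direction is exactly that of the stimulus, and their bias toward it does not vanish with the contrast. For almost all $a$ and $\tau_d/\tau_s$ in this range, an input with $n$ equally spaced peaks likewise gives a topological entropy of $\log(n+1)$ per spike.

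## I. INTRODUCTION

Cortical activity is irregular even when the stimulus is constant. One would like to know whether a circuit with regular wiring can generate such irregularity by itself, and whether the stimulus can still be read from it. CANNs are a natural setting for both questions, because the location of their activity represents a quantity such as orientation or head direction [1].

STD weakens the synapses of recently active neurons [2], and can thereby move or extinguish a bump of activity [3,4]. Wang, Lam, Fung, Wong and Wu [5] surveyed the resulting dynamics in a ring with Gaussian excitation and divisive inhibition. Under a single Gaussian input they measured positive Lyapunov exponents. They attributed the chaos to the joint action of temporal and spatial modulation, and proposed that it could encode stimuli. Chaos has also been found numerically in a ring with adaptation [6] and in a model of plastic synapses without spatial structure [7].

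A measured exponent does not distinguish an attractor from a long transient, and does not exclude nearby periodic windows. Uniform hyperbolicity settles both points, but it is hard to find in natural models [8]. Hyperbolic attractors can be built into Hopfield networks by designing the couplings [9]. There is geometric evidence for one in a bursting neuron [10], and numerical evidence in periodically modulated neurons [11]. A computer-assisted proof exists for a system of driven oscillators designed for the purpose [12].

In this paper we prove that the model of [5] has such an attractor, with its equations unchanged. The input is weakly tuned in the sense of [1]: it is a very broad Gaussian, or a Gaussian of any width on a uniform background. The network is set near a degenerate instability of uniform firing, where it produces small, well separated population spikes. We derive the map from one spike location to the next and show that it is expanding. We then show that the statistics of the spikes identify the stimulus. The admitted ranges and time constants include those of [5], but the strengths of inhibition, depression and input differ from the simulated ones.

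The closest mechanism is that of Kuznetsov, Kruglov and Sataev [13]. They constructed a four-dimensional flow in which passages near a saddle with double eigenvalues multiply an angle, and gave analytical and numerical evidence for a solenoid. Obtaining solenoids from return maps that converge to expanding circle maps is an idea of Shilnikov and Turaev [14]. Our starting point, the Takens–Bogdanov bifurcation with $O(2)$ symmetry, was classified in [15] and applied to neural fields in [16]. Chaos with that symmetry intact was studied in [17]. The new ingredient is that, when the homoclinic orbits of this bifurcation are attracting, an ordinary static bias already multiplies the angle.

Section II treats the network under uniform input. Section III states and proves the result for tuned inputs, and Sec. IV discusses it. Three calculations are placed in appendices.

## II. INTRINSIC BEHAVIORS UNDER A UNIFORM INPUT

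Neurons are labeled by $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$. Time is measured in units of $\tau_s$, and $\tau=\tau_d/\tau_s$. The synaptic input $U$, the available neurotransmitter $p$ and the firing rate $r$ obey [5]

$$
\partial_tU=-U+J*(pr)+I,\qquad \tau\partial_tp=1-p-\beta pr,\qquad r=\frac{[U]_+^2}{1+\kappa\langle[U]_+^2\rangle}. \tag{1}
$$

Here $\langle\cdot\rangle$ is the mean over the ring, and $J(x)=e^{-x^2/2a^2}/(\sqrt{2\pi}a)$ for $|x|\le\pi$. The strength of STD is $\beta$. The strength of inhibition is $k$, with $\kappa=\sqrt{2\pi}k/(8a)$. Throughout,

$$
0.45\le a\le1,\qquad \tau\ge12. \tag{2}
$$

Where $U>0$, Eq. (1) is a smooth ordinary differential equation in $C(\mathbb T)^2$. We write $I=Ag(x)$ with $\langle g\rangle=1$.

### A. Wave instability of the uniform firing

Let $J_m=\int_{-\pi}^{\pi}J(x)\cos mx\,dx$. We parametrize the network by $b>1$, $B>1$ and $0<\chi<1$:

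$$
u_0=\frac{\chi bB}{J_0},\qquad \kappa=\frac{B-1}{u_0^2},\qquad \beta=\frac{(b-1)B}{u_0^2},\qquad A=(1-\chi)u_0 .
$$

For $g=1$ there is a uniform state $U=u_0$, $p=1/b$, $r=u_0^2/B$. Put $\epsilon=1-1/b$, $T=\tau/b$ and

$$
U=u_0(1+v),\qquad p=(1-\epsilon y)/b,\qquad r=u_0^2(1+\varrho)/B .
$$

Equation (1) becomes

$$
(1+\partial_t)v=\tfrac12\mathcal K(1+\tau\partial_t)y+(1-\chi)(g-1),\qquad (1+T\partial_t)y=2\Phi, \tag{3}
$$

$$
\Phi=\tfrac12\varrho(1-\epsilon y),\qquad 1+\varrho=\frac{(1+v)^2}{1+(1-1/B)\langle2v+v^2\rangle}. \tag{4}
$$

The operator $\mathcal K$ multiplies the $m$th harmonic by $\gamma_m=2\chi J_m/(bJ_0)$.

The linearization is a compact perturbation of a constant matrix with eigenvalues $-1$ and $-1/T$. The rest of its spectrum can accumulate only at these two points. It consists of roots of

$$
(1+\lambda)(1+T\lambda)=\gamma_m(1+\tau\lambda), \tag{5}
$$

with $\gamma_0/B$ in place of $\gamma_0$ for $m=0$. For $m=1$ this reads $\lambda^2=\nu_1+\nu_2\lambda$, where

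$$
\nu_1=(\gamma_1-1)/T,\qquad \nu_2=(\tau\gamma_1-1-T)/T .
$$

We call the network *critical* when $\nu_1=\nu_2=0$, that is, when $\gamma_1=1$ and $T=\tau-1$. Near this point $(\nu_1,\nu_2)$ can replace $(b,\chi)$ as parameters.

At criticality $\epsilon=1/\tau$ and $\gamma_m=J_m/J_1$. The Gaussian mass outside $[-\pi,\pi]$ is less than $0.002$, so $|J_m-e^{-m^2a^2/2}|<0.002$. With (2) this gives

$$
1<\gamma_0<1.66,\qquad \gamma_2>0,\qquad \gamma_m<3/4\quad(m\ge2). \tag{6}
$$

In particular $\chi=b\gamma_0/2<1$, so the critical network has $A>0$.

Equation (5) now reads $T\lambda^2+(1-\gamma_m)(1+\tau\lambda)=0$. For $B>\gamma_0$, every harmonic except the first is therefore stable. Eliminating $y$ from (3) gives the exact critical equation

$$
T\partial_t^2v=(1+\tau\partial_t)(\mathcal K\Phi-v)+(1-\chi)(g-1). \tag{7}
$$

### B. Reduced dynamics

Let $g=g_\eta$ depend smoothly on a contrast parameter $\eta$, with $g_0=1$. We use the center manifold theorem in the following standard form [18,19].

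For parameters near criticality there is a four-dimensional locally invariant manifold $\mathcal M$, tangent at criticality to the first harmonics of $(v,y)$. It has any prescribed finite smoothness in state and parameters, and it respects the rotations and reflections that preserve the equation. Nearby solutions approach solutions on $\mathcal M$ exponentially, so an attractor within $\mathcal M$ is an attractor of (1). A $C^2$-small change of (1) changes the reduced vector field by a $C^1$-small amount.

As coordinates on $\mathcal M$ we use the population vector

$$
W=\frac1\pi\int_{\mathbb T}v(x)e^{ix}dx
$$

and its derivative $\dot W$. These are coordinates because the linear part of $\dot W$ contains the first harmonic of $y$ with coefficient $\gamma_1(1-\tau/T)/2\ne0$. The reduced equation is

$$
\ddot W=F(W,\dot W;\nu_1,\nu_2,\eta). \tag{8}
$$

At $\eta=0$, $F$ commutes with rotations and complex conjugation, and its linear part is $\nu_1W+\nu_2\dot W$.

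Give $W,\overline W$ weight one and their time derivatives weight two. At criticality, for $\eta=0$ and real arguments,

$$
F=\alpha_1W^3+\alpha_2W^2\dot W+(\text{weight}\ge5). \tag{9}
$$

**Lemma 1.** *There is $B_*>\gamma_0$ such that $\alpha_1<0<\alpha_2$ for $B$ slightly above $B_*$. The ratio $R=-\alpha_2/\alpha_1$ tends to $+\infty$ as $B\downarrow B_*$.*

The proof is in Appendix A. For $a=0.8378$ and $\tau=50$, the critical network with $B=B_*$ has $(k,\beta,A)\approx(1.18,\,0.022,\,0.34)$.

### C. A ring of homoclinic spikes

Fix $B$ as in Lemma 1. For small $\delta>0$ set

$$
\nu_1=\delta^2,\qquad \nu_2=-Rc\,\delta^2,\qquad W=\delta|\alpha_1|^{-1/2}w,
$$

and use $\delta t$ as the time variable for $w$. At $\eta=0$ the rescaled equation is smooth down to $\delta=0$ and has the form $\ddot w=w-|w|^2w+O(\delta)$. For real $w$,

$$
\ddot w=w-w^3+\delta R(w^2-c)\dot w+O(\delta^2). \tag{10}
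$$

At $\delta=0$ there is a homoclinic orbit $X_0=\sqrt2\,\mathrm{sech}\,t$. For small $\delta$, the energy gap between the unstable and stable manifolds is

$$
\delta R\int(X_0^2-c)\dot X_0^2\,dt+O(\delta^2)=\delta R\Big(\frac{16}{15}-\frac43c\Big)+O(\delta^2).
$$

The implicit function theorem gives $c=4/5+O(\delta)$ for which (10) has a homoclinic orbit $X(t)>0$. We fix this value of $c$.

The function $X$ has a single, nondegenerate maximum, which we place at $t=0$. Smooth dependence of the invariant manifolds gives

$$
|X-X_0|+|\dot X-\dot X_0|\le C\delta e^{-|t|/2}. \tag{11}
$$

By symmetry, $e^{i\theta}X(t)$ is homoclinic for every $\theta$. It describes a bump that rises from the uniform state at location $\theta$ and then decays. Accordingly, a *spike* will mean a local maximum of $|w|$ above $1$, and its *location* will be $\arg w$ at that moment.

Within $\mathcal M$ the uniform state is a saddle with double eigenvalues $\lambda_u$ and $-\lambda_s$, where

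$$
\lambda_u\lambda_s=1,\qquad \lambda_s-\lambda_u=\delta Rc>0. \tag{12}
$$

## III. RESPONSES TO A WEAKLY TUNED STATIC INPUT

### A. Main result

An *$n$-fold stimulus* is a smooth curve $\eta\mapsto g_\eta\in C(\mathbb T)$ with $g_0=1$, such that every $g_\eta$ is even, $2\pi/n$-periodic and of mean one. We also require that $G=\partial_\eta g_\eta|_{\eta=0}$ satisfy

$$
G_n=\frac1\pi\int_{\mathbb T}G(x)\cos nx\,dx>0 .
$$

Two examples with $n=1$, written for $|x|\le\pi$, are

$$
g_\eta=\frac{e^{-\eta x^2}}{\langle e^{-\eta x^2}\rangle},\qquad g_\eta=1+\eta\Big(e^{-x^2/2a_A^2}-\langle e^{-x^2/2a_A^2}\rangle\Big).
$$

The first is the Gaussian input of [5] with a large width. The second is a Gaussian of arbitrary width $a_A$ on a background. In either case $g_\eta(nx)$ is an $n$-fold stimulus with $n$ peaks.

Appendix B defines numbers $\phi_n(a,\tau)$ by an explicit recursion. We call $n$ *admissible* if $\phi_n\ne0$. The values $n=1,2$ are always admissible, and for almost every $(a,\tau)$ all $n$ are admissible.

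**Theorem.** *Assume (2), and take finitely many stimuli, each $n$-fold for some admissible $n$. There are $k,\beta,A>0$ such that the following holds for each of these stimuli and all sufficiently small $\eta>0$, with $I=Ag_\eta$.*

1. *The manifold $\mathcal M$ contains a solid torus $\Sigma$, transverse to the flow, whose return map $\Pi$ sends $\Sigma$ into its interior. The attractor $\Lambda=\bigcap_{j\ge0}\Pi^j(\Sigma)$ is uniformly hyperbolic. On it, $\Pi$ is conjugate to the Smale–Williams solenoid of degree $n+1$, that is, the inverse limit of $\theta\mapsto(n+1)\theta$. The topological entropy is $\log(n+1)$. These properties persist under all sufficiently small changes of the parameters and of $I\in C(\mathbb T)$.*

2. *Each return contains one spike. Successive locations satisfy $\vartheta_{j+1}=f(\vartheta_j)+o(1)$, uniformly as $\eta\to0$. Here $f$ is a $C^2$ circle map of degree $n+1$, independent of $\eta$, with $f'>1$.*

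3. *Lebesgue-almost all starting points in $\Sigma$ give the same asymptotic distribution $\mu_\eta$ of spike locations. The corresponding invariant measure on $\Lambda$ has a positive Lyapunov exponent and exponential decay of correlations for Hölder observables. As $\eta\to0$, $\mu_\eta$ converges weakly to the absolutely continuous invariant probability $\mu_0$ of $f$.*

4. *If $n=1$, then $\int e^{i\theta}d\mu_\eta(\theta)$ is real and larger than $2/5$.*

By rotation, part 4 says that the mean of $e^{i\vartheta_j}$ points exactly at the center of the stimulus, wherever that center lies.

In the proof we choose $B$ first, then $\delta$, and finally $\eta$. Each stimulus requires only that $B-B_*$, and then $\delta$, be small enough. One network therefore serves the whole finite family.

### B. How the input displaces a spike

The function $F_1=\partial_\eta F|_{\eta=0}$ commutes with conjugation and with rotation by $2\pi/n$. Let $F_1^0$ be the average of $e^{-i\theta}F_1(e^{i\theta}W,e^{i\theta}\dot W)$ over $\theta$.

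The Taylor coefficients of $F_1-F_1^0$ are real. In each of its monomials, the number of unconjugated factors minus the number of conjugated factors is $1+jn$ for some integer $j\ne0$. Hence

$$
F_1-F_1^0=D_n\overline W^{\,n-1}+D_n'\begin{cases}\overline W,&n=1\\ \overline W^{\,n-2}\dot{\overline W},&n\ge2\end{cases}\quad+(\text{weight}\ge n+1). \tag{13}
$$

**Lemma 2.** *At criticality, $D_n=2^{1-n}(1-\chi)\,n\phi_nG_n/T$.*

The proof is in Appendix B. We may assume $D_n>0$. This is automatic for $n=1$, and otherwise a shift of the origin by $\pi/n$ reverses the sign. The reduction is smooth in $B$ near $B_*$, so $D_n'/D_n$ stays bounded as $B\downarrow B_*$.

For small $\eta$ the saddle persists. Choose solutions $w_{\theta,\eta}(t)$ in its unstable manifold, smooth in $(\theta,\eta)$, with $w_{\theta,0}=e^{i\theta}X$. Write

$$
\partial_\eta w_{\theta,\eta}\big|_{\eta=0}=e^{i\theta}(\xi_1+i\xi_2).
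$$

This variation is bounded as $t\to-\infty$. By reflection symmetry its components decouple:

$$
\ddot\xi_j=K_j(t)\xi_j+M_j(t)\dot\xi_j+q_j(\theta,t),\qquad j=1,2. \tag{14}
$$

The forcing is bounded. As $|t|\to\infty$, $K_j\to1$ and $M_j\to\lambda_u-\lambda_s$ exponentially. Therefore the limit

$$
\zeta(\theta)=\lim_{t\to\infty}e^{-\lambda_ut}(\xi_1+i\xi_2) \tag{15}
$$

exists, uniformly in $\theta$. The same holds for $\theta$-derivatives, which solve (14) with differentiated forcing. Reflection gives $\zeta(-\theta)=\overline{\zeta(\theta)}$.

The next spike grows from the displacement $\eta e^{i\theta}\zeta(\theta)$. Only the direction of $\zeta$ will matter, so we may rescale it by a positive constant.

**Lemma 3.** *After such a rescaling, with errors measured in $C^1(\mathbb T)$,*

$$
\operatorname{Re}\zeta=-\delta E_n\cos n\theta+O(\delta^2),\qquad \operatorname{Im}\zeta=-\sin n\theta+O(\delta), \tag{16}
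$$

*where*

$$
E_1=\frac R5,\qquad E_n=\frac1{n+1}\Big(\frac{6n-4}{5n}R+\frac{D_n'}{D_n}\Big)\quad(n\ge2).
$$

*Proof.* The homogeneous equations in (14) have the solutions $\dot X$ and $X$, which come from time translation and rotation. Put $\Omega_j=\exp(-\int_0^tM_j)$. Then

$$
\frac d{dt}\big[\Omega_1(\dot X\dot\xi_1-\ddot X\xi_1)\big]=\Omega_1\dot Xq_1,\qquad \frac d{dt}\big[\Omega_2(X\dot\xi_2-\dot X\xi_2)\big]=\Omega_2Xq_2 .
$$

Both brackets vanish at $-\infty$. At $+\infty$ we have $X\sim X_\infty e^{-\lambda_st}$ with $X_\infty>0$, and $\Omega_j\sim\Omega_j^\infty e^{(\lambda_s-\lambda_u)t}$ with $\Omega_j^\infty=1+O(\delta)$. Integration gives

$$
\operatorname{Re}\zeta=-\frac{\int\Omega_1\dot Xq_1\,dt}{\lambda_s(\lambda_u+\lambda_s)X_\infty\Omega_1^\infty},\qquad \operatorname{Im}\zeta=\frac{\int\Omega_2Xq_2\,dt}{(\lambda_u+\lambda_s)X_\infty\Omega_2^\infty}. \tag{17}
$$

The denominators are positive, and their ratio is $1+O(\delta)$.

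Next we show that $\zeta$ has mean zero. Regard the variation as a solution of the linearized full equation (3), and rotate it back by $\theta$. It then solves a linear equation whose coefficients do not depend on $\theta$, with forcing proportional to $G(x+\theta)$. Since $\langle G\rangle=0$, its average over $\theta$ solves the homogeneous equation and is bounded as $t\to-\infty$.

The saddle has two unstable directions, so such homogeneous solutions form a two-dimensional space. This space is spanned by the time derivative and the rotational derivative of the homoclinic orbit. Both decay as $t\to+\infty$, so $\int\zeta\,d\theta=0$.

By linearity of (17), we may thus drop the $\theta$-average of the forcing, which is the contribution of $F_1^0$. Up to a positive factor, (13) leaves

$$
q_1+iq_2=e^{-in\theta}\Big(X^{n-1}+\delta\frac{D_n'}{D_n}X^{n-2}\dot X\Big)+O(\delta^2)\qquad(n\ge2).
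$$

For $n=1$, the term of order $\delta$ is instead a real multiple of $\delta e^{-2i\theta}X$. The errors are uniform in $t$, together with their $\theta$-derivatives.

Let $S_n=\int X_0^n\,dt$. Integration by parts and $\dot X_0^2=X_0^2-X_0^4/2$ give

$$
S_{n+2}=\frac{2n}{n+1}S_n,\qquad \int X_0^{n-2}\dot X_0^2\,dt=\frac{S_n}{n+1}.
$$

We have $M_1=\delta R(X^2-4/5)+O(\delta^2)$ by (10), and $M_2=O(\delta)$. With (11) we obtain $\int\Omega_2X^n\,dt=S_n+O(\delta)$ and

$$
\int\Omega_1\dot XX^{n-1}dt=\frac1n\int\Omega_1M_1X^n\,dt=\frac{\delta R}{n}\Big(\frac{2n}{n+1}-\frac45\Big)S_n+O(\delta^2).
$$

For $n\ge2$, the $D_n'$ term adds $\delta(D_n'/D_n)S_n/(n+1)+O(\delta^2)$ to the coefficient of $\cos n\theta$. For $n=1$ its contribution is $O(\delta^2)$, because $\int\Omega_1X\dot X\,dt=O(\delta)$. Substitution in (17) proves (16). ∎

By Lemma 1 we can fix $B$ so that $E_n>0$. Then (16) yields, for small $\delta$,

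$$
\operatorname{Im}(\bar\zeta\zeta')=n\delta E_n+O(\delta^2)>0. \tag{18}
$$

In particular $\zeta$ never vanishes. Dividing its real part by $\delta E_n$ preserves its winding number and gives $-e^{in\theta}+O(\delta)$. The winding number is therefore $n$. Thus

$$
f(\theta)=\theta+\arg\zeta(\theta),\qquad f'=1+\frac{\operatorname{Im}(\bar\zeta\zeta')}{|\zeta|^2}>1, \tag{19}
$$

is an expanding circle map of degree $n+1$. It is $C^2$ by (17).

### C. The spike-to-spike map

**Lemma 4.** *Fix $\delta$, and consider any smooth perturbation with parameter $\eta$ for which the function $\zeta$ in (15) has no zero. For small $\eta>0$ there is a section $\Sigma$ with coordinates $(\theta,\sigma)\in\mathbb T\times\{\sigma\in\mathbb C:|\sigma|\le1\}$ whose first return map is an embedding. As $\eta\to0$,*

$$
\Pi(\theta,\sigma)\longrightarrow(\theta+\arg\zeta(\theta),\,0)\quad\text{in }C^1.
$$

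*Each return contains exactly one spike, located at $\theta+O(\eta)$.*

The proof, in Appendix C, rests on the inequality $\lambda_s>\lambda_u$. Together with (19), the lemma proves part 2 of the theorem.

### D. The solenoid

Write $\Pi=(f(\theta)+e_1,\,e_2)$, where $e_1,e_2$ and their partial derivatives are bounded by $\iota=o(1)$. Let $L=\min f'>1$.

The derivative $D\Pi$ maps the cone $|d\sigma|\le|d\theta|$ strictly into itself, and expands $|d\theta|$ there by at least $L-2\iota$. If the image of a vector lies outside the cone, its maximum norm is at most $2\iota$ times that of the vector. The cone criterion [20] shows that $\Lambda$ is uniformly hyperbolic, with one unstable direction.

Fix a small $r_0>0$. Given a two-sided orbit $(\theta_j)$ of $f$, put $f_j(z)=f(\theta_j+z)-f(\theta_j)$, using a lift of $f$. A sequence $(\theta_j+z_j,\sigma_j)$ with $|z_j|\le r_0$ is an orbit of $\Pi$ exactly when

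$$
z_j=f_j^{-1}\big(z_{j+1}-e_1(\theta_j+z_j,\sigma_j)\big),\qquad \sigma_j=e_2(\theta_{j-1}+z_{j-1},\sigma_{j-1}).
$$

For small $\iota$, the right sides map this set of sequences into itself. They contract the supremum norm by the factor $\max\{(1+2\iota)/L,\,2\iota\}<1$. There is thus exactly one such orbit, and it has $|z_j|\le\iota/(L-1)$.

Conversely, the angles of a two-sided orbit of $\Pi$ satisfy the recursion for $f$ with errors at most $\iota$. The same contraction by inverse branches gives exactly one orbit of $f$ within $r_0$ of them.

We have obtained a bijection between $\Lambda$ and the inverse limit of $f$ that commutes with the dynamics. Its graph is closed and both spaces are compact, so it is a homeomorphism. Every expanding circle map of degree $n+1$ is conjugate to $\theta\mapsto(n+1)\theta$ [20]. This identifies the solenoid and its entropy.

The argument used only that $\Pi$ is an embedding $C^1$-close to $(f,0)$. That condition survives small changes of (1), so part 1 is proved.

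### E. Encoding of the stimulus

We use the Sinai–Ruelle–Bowen (SRB) theorem [21]. A topologically mixing hyperbolic attractor of a $C^2$ diffeomorphism carries a unique invariant probability whose entropy equals the mean logarithm of the unstable Jacobian. This measure describes almost every orbit in the basin, and its correlations decay exponentially for Hölder observables. The solenoid is mixing, so the theorem applies to $\Lambda$. It gives part 3, apart from the limit $\eta\to0$.

For that limit we use the corresponding fact for a $C^2$ expanding circle map. Every invariant probability $\mu$ has entropy at most $\int\log f'\,d\mu$, with equality only for $\mu_0$.

Transport the SRB measure to the inverse limit of $f$ and project it to the circle. The resulting $f$-invariant measure $\tilde\mu_\eta$ has the same entropy. Since $z_j=o(1)$, it is asymptotic to $\mu_\eta$ in the weak topology. The unstable Jacobian, measured by $d\theta$, is $f'+o(1)$, so the entropy equals $\int\log f'\,d\tilde\mu_\eta+o(1)$. Entropy is upper semicontinuous for expanding maps. Every weak limit therefore attains the equality above and is $\mu_0$. This proves part 3.

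Now let $n=1$. The SRB measure is unique, hence invariant under reflection, so $\int\sin\theta\,d\mu_\eta=0$. To bound the cosine, we use

$$
\int\log f'\,d\mu_0\le\log2, \tag{20}
$$

which holds because the left side is the entropy of $\mu_0$.

Let $\mathcal B=\{\theta:|\operatorname{Re}\zeta|>\delta^{1/4}|\zeta|\}$. On $\mathcal B$, Eq. (16) gives $|\zeta|^2\le C\delta^{3/2}$, so $f'\ge\delta^{-1/2}/C$ by (18) and (19). Since $\log f'>0$ everywhere, (20) forces $\mu_0(\mathcal B)\to0$ as $\delta\to0$.

The odd function $\operatorname{Im}\zeta$ vanishes at $0$ and $\pi$. By the $C^1$ estimate (16), it equals $-(1+O(\delta))\sin\theta$. Outside $\mathcal B$ we therefore have

$$
\zeta/|\zeta|=-i\operatorname{sgn}(\sin\theta)+O(\delta^{1/4}),\qquad \cos f(\theta)=|\sin\theta|+O(\delta^{1/4}).
$$

By invariance of $\mu_0$, both $\int\cos\theta\,d\mu_0$ and $\int|\cos\theta|\,d\mu_0$ equal $\int|\sin\theta|\,d\mu_0+o(1)$ as $\delta\to0$. Hence

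$$
2\int\cos\theta\,d\mu_0=\int\big(|\cos\theta|+|\sin\theta|\big)d\mu_0+o(1)\ge1-o(1).
$$

Taking $\delta$ small, and then $\eta$ small, proves part 4 and completes the proof of the theorem. ∎

**An exactly solvable case.** For $G=\cos x$, the forcing $G(x+\theta)$ is linear in $\cos\theta$ and $\sin\theta$. So is $\zeta$, since the homogeneous solutions bounded in the past do not contribute to it. Reflection symmetry then gives exactly $\zeta\propto-(E\cos\theta+i\sin\theta)$, where $E=\delta R/5+O(\delta^2)$. In the variable $Z=e^{2i\theta}$, the map $f$ becomes

$$
Z\longmapsto Z\,\frac{Z-Z_0}{1-Z_0Z},\qquad Z_0=\frac{1-E}{1+E}.
$$

This Blaschke product fixes the origin, so it preserves Lebesgue measure on the circle. Thus $2\theta$ is uniformly distributed under $\mu_0$. We have

$$
f'=(1+E)\frac{E\cos^2\theta+\sin^2\theta}{E^2\cos^2\theta+\sin^2\theta},
$$

and the mean of $\log(s^2\cos^2\theta+\sin^2\theta)$ is $2\log[(1+s)/2]$ for $s>0$. As $\eta\to0$, the Lyapunov exponent per spike therefore tends to $\log[(1+\sqrt E)^2/(1+E)]$.

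### F. Neighboring response patterns

Let $n=1$, and detune the network by changing $c$ to $c+\eta\tilde m$. This adds $\tilde m[-\delta R\dot X+O(\delta^2)]$ to $q_1$ and leaves $q_2$ unchanged. By (17), $\zeta$ becomes $\zeta+m$, where the real number $m$ is a positive multiple of $\tilde m$.

For fixed $m\ne0$ and $\delta\to0$, the circle map converges in $C^1$ to $\theta+\arg(m-i\sin\theta)$. The derivative of this limit is $1-m\cos\theta/(m^2+\sin^2\theta)$, and it has the following attracting cycles.

| Detuning | Cycle | Multiplier | Firing pattern |
|---|---|---|---|
| $m>1/2$ | $0$ | $1-1/m$ | Spikes at the stimulus |
| $0<m<1/2$ | $\pm\theta_*$, where $\cos2\theta_*=2m\cos\theta_*$ and $0<\theta_*<\pi/4$ | $(1-2\cos^2\theta_*\cos2\theta_*)^2$ | Spikes alternating around the stimulus |
| $m<-1/\sqrt2$ | $0,\pi$ | $1-1/m^2$ | Spikes alternating between opposite sites |

By Lemma 4, each cycle gives a stable periodic solution of (1) once $\delta$, and then $\eta$, is small enough for the chosen $m$. These solutions are small-amplitude counterparts of the population spikes, sloshers, and spikes and anti-spikes of [5].

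Detuning also yields a statement that does not refer to the neural field.

**Corollary.** *Consider any smooth family (8) that commutes with conjugation. Suppose that at $\eta=0$ it commutes with rotations, has linear part $\nu_1W+\nu_2\dot W$, and satisfies (9) with $\alpha_1<0<\alpha_2$. If $\partial_\eta F\ne0$ at the origin of states and parameters, then Smale–Williams attractors of degree two occur on an open set of parameters accumulating at the origin.*

*Proof.* Here $E_1=R/5>0$. Apart from these hypotheses, Secs. II C and III B–D used the neural field only to show that $\zeta$ has mean zero. In general the mean is real, by reflection, and a choice of $m$ cancels it. ∎

## IV. DISCUSSION

We have shown that a suitably tuned CANN with STD responds to a weakly tuned static input with structurally stable chaos. The topological entropy counts the peaks of a symmetric stimulus. For a single peak, the mean spike direction gives its position, with a bias that stays of order one as the contrast tends to zero.

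In this regime the proof makes precise the suggestion of [5] that temporal and spatial modulation act together. The imaginary part of $\zeta$ describes the sideways pull of the input on a spike. The real part describes whether the decaying bump falls short of the uniform state or overshoots it. By (18), expansion comes from the product of the two effects. Amplitude modulation alone cannot produce chaos on $\mathcal M$, because the reflection-symmetric solutions there form a planar flow.

The result is local. The spikes are small, the network is finely tuned, and we give no numerical bounds on $\delta$ or $\eta$. The interval between spikes grows like $\log(1/\eta)$, and noise is not included. Nor do we show that the chaos simulated near $\beta=0.2$ in [5] is hyperbolic.

On the other hand, the proof of the return-map limit uses only a ring of reflection-symmetric homoclinic orbits in a four-dimensional flow with $\lambda_s>\lambda_u$. Following these orbits numerically, together with the curve $\zeta$, would indicate how far the solenoid extends toward large amplitudes.

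## APPENDIX A: CUBIC COEFFICIENTS OF THE REDUCED DYNAMICS

We prove Lemma 1. Work at criticality with $\eta=0$ and real $W$, and let subscripts denote cosine coefficients.

Since $F$ is odd and has no linear part, $\partial_t$ raises weight. By rotation symmetry, harmonic $m$ contains only monomials whose degree is at least $m$ and has the parity of $m$. We keep weights up to three in harmonics $0$ and $2$, and up to four in harmonic $1$.

Equation (3) gives $y=(\varrho-T\partial_ty)/(1+\epsilon\varrho)$. Iterating once and using $\epsilon T=1-\epsilon$, we find

$$
2\Phi=\varrho-\epsilon\varrho^2+\epsilon^2\varrho^3+(1-\epsilon)\partial_t\big(\tfrac12\varrho^2-\epsilon\varrho^3\big). \tag{A1}
$$

The omitted terms have weight at least four, and their part of weight four contains only even harmonics.

Put $Y=W^2/2$. From (4),

$$
B\varrho_0=2v_0+Y,\qquad \varrho_2=2v_2+Y,\qquad \varrho_1=2W+W\big[(2-B)\varrho_0+\tfrac12\varrho_2-\tfrac32Y\big],
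$$

$$
(\varrho^2)_0=(\varrho^2)_2=4Y,\qquad (\varrho^2)_1=2W(2\varrho_0+\varrho_2),\qquad (\varrho^3)_1=12WY .
$$

For $m=0,2$, the left side of (7) has weight at least four, so $v_m=\gamma_m\Phi_m$ to the order retained. Define

$$
d=B-\gamma_0,\qquad \Gamma=\frac{\gamma_2}{1-\gamma_2},\qquad P=1-4\epsilon\gamma_0,\qquad Q=2-4\epsilon-\gamma_0 .
$$

Solving these two equations gives

$$
\varrho_0=\frac{PY+2(1-\epsilon)\gamma_0\dot Y}{d},\qquad \varrho_2=[1+(1-4\epsilon)\Gamma]Y+2(1-\epsilon)\Gamma\dot Y .
$$

The first harmonic of (A1) is

$$
\Phi_1-W=W\Big[\frac{Q-d}2\varrho_0+\frac{1-4\epsilon}4\varrho_2+\Big(6\epsilon^2-\frac34\Big)Y\Big]+(1-\epsilon)\partial_t\Big[W\Big(\varrho_0+\frac{\varrho_2}2-6\epsilon Y\Big)\Big].
$$

After substitution this equals $N_1W^3+(1-\epsilon)N_2W^2\dot W$, where

$$
4N_1=\frac{PQ}d-H,\qquad N_2=\frac{Q\gamma_0+\frac32P}{d}-\gamma_0+\frac34-9\epsilon+\frac54(1-4\epsilon)\Gamma,
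$$

$$
H=H_0-\tfrac12(1-4\epsilon)^2\Gamma,\qquad H_0=2-4\epsilon\gamma_0+2\epsilon-12\epsilon^2 .
$$

Applying $1+\tau\partial_t$, as in (7), we obtain

$$
T\alpha_1=N_1,\qquad T\alpha_2=3\tau N_1+(1-\epsilon)N_2 .
$$

By (6) and $\epsilon\le1/12$, we have $0<P,Q<1$, $0<\Gamma<3$ and $H_0>3/2$. Hence $H>0$. The coefficient $N_1$ vanishes at $d_*=PQ/H>0$ and is negative for $d>d_*$. At $d=d_*$,

$$
N_2>\frac52H-\gamma_0+\frac54(1-4\epsilon)\Gamma\ge\frac52H_0-\gamma_0>2 .
$$

The lemma follows with $B_*=\gamma_0+d_*$. ∎

## APPENDIX B: COUPLING TO THE STIMULUS

At criticality, let

$$
\psi(v)=\frac{v+v^2/2}{1+\epsilon(2v+v^2)} .
$$

Define a formal series $h$ and the numbers $\phi_m$ by

$$
h(z)=\sum_{m\ge1}\gamma_m\phi_mz^m,\qquad \psi(h(z))=\sum_{m\ge1}\phi_mz^m,\qquad \phi_1=1. \tag{B1}
$$

This is a recursion. Indeed, $(1-\gamma_m)\phi_m$ is the coefficient of $z^m$ in $\psi(h)-h$, which involves only earlier coefficients. For example, $\phi_2=(1/2-2\epsilon)/(1-\gamma_2)>0$.

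Each $\phi_n$ is a rational function of $\epsilon,J_1,\dots,J_n$, and the $J_m$ are analytic in $a>0$. For $\epsilon=0$ and small $a$ we have $\psi(h)-h=h^2/2$ and $0<\gamma_2,\dots,\gamma_n<1$, so $\phi_n>0$. Thus $\phi_n$ is not identically zero, and it vanishes only on a null set of $(a,\tau)$.

*Proof of Lemma 2.* Let $\hat v_{\pm1}$ be the coefficients of $e^{\pm ix}$ in $v$, so that $W=2\hat v_{-1}$. In the Taylor series on $\mathcal M$, treat $\hat v_{\pm1}$ and their time derivatives as four independent variables. Restrict to the axis on which only $\hat v_1$ is nonzero, and put $z=\hat v_1e^{ix}$. By symmetry,

$$
v=h(z)+\eta\sum_je^{ijnx}h^{(j)}(z)+O(\eta^2)
$$

for some series $h=z+\cdots$ and $h^{(j)}$. Different values of $j$ do not interact at first order in $\eta$. We need only $\tilde h=h^{(-1)}$, through degree $n-1$. Its coefficient $\tilde h_{n-1}$ is zero because $\hat v_{-1}=0$.

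At $\eta=0$ the reduced vector field vanishes on this axis, since rotation symmetry allows only a linear term there. To the order retained, its only nonzero component is

$$
\partial_t^2\hat v_{-1}=\eta\,2^{n-2}D_n\hat v_1^{\,n-1}.
$$

The time derivative of any quantity without a linear part is therefore negligible. This applies to $\partial_t(\mathcal K\Phi-v)$ and to $\partial_t^2v$ outside the harmonics $\pm1$. The product $\varrho\,\partial_ty$ is negligible as well, and the spatial mean in (4) first contributes at degree $n$. Hence $\Phi=\psi(v)$ to this order.

At order $\eta^0$, Eq. (7) now shows that $h$ is the series in (B1). For $n=1$, the order $\eta$ gives $TD_1=(1-\chi)G_1$ directly.

For $n\ge2$, write $\psi'(h)\tilde h=\sum_jl_jz^j$ and $\tilde G=(1-\chi)G_n/2$. Equation (7) gives

$$
\tilde h_j=\gamma_{n-j}l_j+\tilde G\,\mathbf 1_{j=0}\quad(0\le j\le n-2),\qquad 2^{n-2}TD_n=l_{n-1}.
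$$

Compare coefficients of $z^{n-1}$ in the identity $\tilde h\cdot(\psi\circ h)'=(\psi'(h)\tilde h)\cdot h'$:

$$
\sum_{j=0}^{n-2}\tilde h_j(n-j)\phi_{n-j}=\sum_{j=0}^{n-2}l_j(n-j)\gamma_{n-j}\phi_{n-j}+l_{n-1}.
$$

Thus $l_{n-1}=n\phi_n\tilde G$, which is the stated formula. ∎

## APPENDIX C: PASSAGE NEAR THE UNIFORM STATE

We prove Lemma 4.

**Coordinates.** Start from the eigencoordinates $\dot w+\lambda_sw$ and $\dot w-\lambda_uw$. Subtract from them the graph functions of the local stable and unstable manifolds, respectively. This gives coordinates $(u,s)\in\mathbb C^2$, smooth in $\eta$, in which these manifolds are $u=0$ and $s=0$. The coordinates respect the symmetries of the equation.

Then $\dot u=\mathsf Au$ and $\dot s=\mathsf Bs$. The real $2\times2$ matrices $\mathsf A,\mathsf B$ are $C^2$ functions of $(u,s,\eta)$, equal at the origin to $\lambda_u$ and $-\lambda_s$ times the identity. With $u=e^{\ell+i\theta}$,

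$$
\dot\theta=\Theta,\qquad \dot\ell=\lambda_u+\Xi,
$$

where $\Theta$ and $\Xi$ are $C^2$ in $(\theta,|u|,s,\eta)$, including at $|u|=0$.

At $s=\eta=0$, reflection symmetry makes every ray in the $u$-plane invariant, so $\Theta=0$ there. Consequently,

$$
|\Theta|+|\partial_\theta\Theta|+|\partial_\ell\Theta|\le C(|s|+\eta),\qquad |\Xi|+|\partial_\theta\Xi|+|\partial_\ell\Xi|\le C(|u|+|s|+\eta). \tag{C1}
$$

By (12) we can choose $\lambda_u<\lambda_1<\lambda_2<\lambda_3<\lambda_s$ and $1<\omega<\min(2,\lambda_2/\lambda_1)$. Take a small box $|u|,|s|\le\Delta$. For small $\Delta$ and $\eta$, we have $\lambda_u/2\le\dot\ell\le\lambda_1$ in the box, and both $\mathsf B$ and $\partial_s(\mathsf Bs)$ have symmetric part at most $-\lambda_3$. Define

$$
\Sigma=\{|u|=\Delta,\ |s|\le\eta^\omega\},\qquad \theta=\arg u,\qquad \sigma=s/\eta^\omega .
$$

**The excursion.** Follow an orbit from $\Sigma$ for a large fixed time $t_0$, after which it is back in the box. If $\eta=0$ and initially $s=0$, the orbit is homoclinic, so $u(t_0)=0$ for every $\theta$. Since $\omega>1$, Taylor expansion gives, in $C^1(\theta,\sigma)$ as $\eta\to0$,

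$$
u(t_0)=\eta\,[V_{t_0}(\theta)+o(1)],\qquad s(t_0)=s_{t_0}e^{i\theta}+o(1).
$$

Here $\varsigma=|s_{t_0}|\to0$ as $t_0\to\infty$. By (15), $e^{-\lambda_ut_0}V_{t_0}$ converges in $C^1$ to a positive multiple of $e^{i\theta}\zeta(\theta)$. The dependence of the coordinates on $\eta$ adds only a bounded term to $V_{t_0}$, which does not affect this limit.

Since $\zeta\ne0$, the derivatives of $\theta(t_0)$ and $\ell(t_0)$ with respect to the starting coordinates are at most $C$. Also, $s(t_0)$ and its derivatives are at most $C\varsigma$. From here on $C$ is independent of $t_0$, and $\eta$ is taken small depending on $t_0$.

**The passage.** Restart the clock at $t_0$. The orbit reaches $|u|=\Delta$ at a time $t_1$ with

$$
\lambda_1^{-1}\log(1/\eta)-O_{t_0}(1)\le t_1\le2\lambda_u^{-1}\log(1/\eta)+O_{t_0}(1).
$$

During the passage $|s|\le C\varsigma e^{-\lambda_3t}$ and $\int_0^{t_1}|u|\,dt\le C$. Moreover $\eta t_1\to0$.

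Let a prime denote differentiation with respect to one starting coordinate, and put $N(t)=1+\sup_{[0,t]}(|\theta'|+|\ell'|)$. The variational equation for $s$ gives

$$
\frac d{dt}|s'|\le-\lambda_3|s'|+C|s|N,\qquad\text{so}\qquad |s'|\le C\varsigma Ne^{-\lambda_2t}.
$$

By (C1),

$$
|\dot\theta'|+|\dot\ell'|\le C\big(|u|+\eta+\varsigma e^{-\lambda_2t}\big)N .
$$

The coefficient of $N$ has bounded integral, so Gronwall's inequality gives $N\le C$. The first estimate in (C1) then yields

$$
\int_0^{t_1}\big(|\dot\theta|+|\dot\theta'|\big)dt\le C(\varsigma+\eta t_1).
$$

At the exit, $|s|+|s'|\le Ce^{-\lambda_2t_1}=o(\eta^\omega)$. The exit time has the bounded derivative $t_1'=-\ell'/\dot\ell$. Its variation therefore changes $\theta'$ by $o(1)$ and $s'$ by $o(\eta^\omega)$. We conclude that

$$
\limsup_{\eta\to0}\big\|\Pi-(\arg V_{t_0},\,0)\big\|_{C^1}\le C\varsigma .
$$

The map $\Pi$ does not depend on $t_0$, so letting $t_0\to\infty$ proves the asserted convergence.

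Each homoclinic orbit crosses the circle $|u|=\Delta$, $s=0$ only once, and $|u|$ increases during the passage. Thus $\Pi$ is the first return map, and it is an embedding. Finally, the excursion is $O(\eta)$-close, with its time derivatives, to a time translate of $e^{i\theta}X$. It therefore contains exactly one spike, at location $\theta+O(\eta)$, and the passage through the small box contains none. ∎
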